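\documentclass[a4paper,11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\be}{\bm e}
\newcommand{\bn}{\bm n}
\newcommand{\bt}{\bm t}
\newcommand{\bv}{\bm v}
\newcommand{\bj}{\bm j}
\newcommand{\bmm}{\bm m}
\newcommand{\bI}{\bm I}
\newcommand{\bS}{\bm S}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bxi}{\bm\xi}
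\newcommand{\bSigma}{\bm\Sigma}
\newcommand{\bLambda}{\bm\Lambda}
\newcommand{\btheta}{\bm\theta}
\newcommand{\bvt}{\bm\vartheta}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bfseries\normalsize ARBITRARILY SLOW CONVERGENCE OF CONSTRAINED MAXIMUM LIKELIHOOD ESTIMATION AND CLUSTERING BASED ON GAUSSIAN MIXTURES, AND A SHARP TAIL CONDITION FOR POLYNOMIAL RATES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The eigenratio-constrained maximum likelihood estimator for Gaussian mixtures is known to be consistent for its population version under a nonparametric distribution $P$. It is shown that no rate can be added to this result. For two components, dimension $p\ge3$ and any eigenratio bound $\gamma>1$, convergence can be arbitrarily slow even though the population maximizer is unique up to labels, and $P$ has a smooth density and is a slight contamination of two well separated clusters. No other estimator of this maximizer or of its partition has a guaranteed rate either. The set of population maximizers can also be a Cantor set. The tails that permit this behavior are determined exactly. Consider the distributions with $P(\norm{X}^2>s)\le e^{-V(s)}$ for large $s$, where $V(s)\ge s$ is continuous and strictly increasing. If $\int^\infty s^{-2}\log V(s)\,ds<\infty$, the examples can be found in this class. If the integral diverges, the estimator converges at a polynomial rate for every member of the class that satisfies the assumptions for consistency, in any dimension and for any number of components.
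\end{abstract}

\section{Introduction}\label{sec:intro}

Gaussian mixtures are routinely used to cluster data that were not generated by a Gaussian mixture. The maximum likelihood estimator (MLE) then targets the maximizers of the expected log-likelihood under the true distribution $P$, called the MLE functional. Since the likelihood is unbounded, it is usually maximized under an eigenratio constraint (ERC), which bounds the ratio of any two eigenvalues of the component covariance matrices by a constant $\gamma$ \cite{hathaway}. Coretto and Hennig \cite{ch25} study this estimator for mixtures of $K$ elliptically symmetric distributions, extending the Gaussian results of \cite{ggmm,ch17}. In the Gaussian case their consistency theorem needs little more than second moments. It allows for several maximizers and states that the distance from the MLE to the set of all of them tends to zero. They note that guarantees for a fixed sample size would need further assumptions.

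Here we examine a more modest improvement, namely an asymptotic rate for each fixed $P$, with constants that may depend on $P$. The rate is $n^{-1/2}$ at an interior maximizer with nonsingular Hessian \cite{white}, but the consistency theorem does not ensure such a maximizer. For correctly specified finite mixtures, degeneracy is known to produce slower rates, which are still polynomial \cite{chen,hn16,hk18}; see \cite{nlrh} for recent work on the role of separation. Misspecified kernels are treated in \cite{hnr,ghn}, where the number of components is not fixed in advance, and a misspecified variance in \cite{sbb}. Outside mixture modeling, slow and even logarithmic rates are known for Fr\'echet means, whose loss is not smooth (see \cite{eh,naka} and references therein). Sch\"otz \cite{schoetz} obtains almost arbitrary rates for projected means by tailoring the parameter set to the rate.

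In our problem the parameter set is fixed and semialgebraic, and the log-likelihood of each observation is real analytic. One might therefore expect light tails to guarantee a polynomial rate through the \L ojasiewicz inequality. However, analyticity can be lost on taking expectations, as Watanabe, Yamazaki and Aoyagi observed for the Kullback--Leibler divergence of a normal mixture \cite{wya,watanabe}. We show that under misspecification this loss can destroy every rate, and we determine the tails for which it can. There are two main results.
\begin{enumerate}[label=(\textit{\roman*})]
\item Let $K=2$, $p\ge3$ and $\gamma>1$. For any sequence $\Delta_n\to0$ we construct a single smooth, light-tailed $P$ whose MLE functional is unique up to labels, and for which the error of the MLE exceeds $\Delta_n$ with probability tending to one. Every other estimator of the functional, or of its partition, fails along a subsequence for some such $P$ (Theorem~\ref{thm:slow}). Also, any nonempty closed subset of a circle occurs as the set of maximizers (Theorem~\ref{thm:sets}). The examples consist of two well separated clusters and a small amount of noise.
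\item Such examples exist under the tail bound $P(\norm X^2>s)\le e^{-V(s)}$, for continuous and strictly increasing $V(s)\ge s$, if and only if $\int^\infty s^{-2}\log V(s)\,ds<\infty$. If the integral diverges, the assumptions for consistency imply a polynomial rate for all $K$, $p$ and $\gamma$ (Theorem~\ref{thm:poly}). The exponent has no positive lower bound, even for $K=2$, fixed $p\ge3$ and $\gamma>1$, and bounded support (Corollary~\ref{cor:bounded}).
\end{enumerate}
The threshold lies far beyond Gaussian tails. The bound $\exp(-e^{s/\log s})$ on $P(\norm X^2>s)$ ensures a polynomial rate, whereas $\exp(-e^{s/(\log s)^2})$ ensures none. We are not aware of an earlier example in which the MLE of a Gaussian mixture of fixed order converges more slowly than every power of $n$ under a light-tailed distribution.

Several tools are classical. The integral has the form of the one in Levinson's log-log theorem \cite{levinson}. The positive result uses the geometry of quasianalytic functions \cite{rsw,bm}. The construction uses Ingham's compactly supported functions \cite{ingham} and the idea, going back to Borel and developed by Dyn'kin \cite{dynkin}, of building smooth functions from singularities that approach the real axis. The passage to arbitrary estimators is a randomization argument in the manner of Devroye \cite{devroye}.

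Section~\ref{sec:setup} defines the estimator and the tail classes. Section~\ref{sec:poly} proves polynomial rates. Section~\ref{sec:circle} constructs a distribution whose maximizers form a circle. In Section~\ref{sec:slow} this distribution is perturbed to obtain the lower bounds. Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Gaussian mixture modeling under general distributions}\label{sec:setup}

\subsection{Maximum likelihood estimation and clustering}

Let $f(\cdot;\bmu,\bSigma)$ be the Gaussian density on $\R^p$. For $\btheta=(\pi_k,\bmu_k,\bSigma_k)_{k\le K}$ put
\[
l_k(\bx)=\log\big(\pi_kf(\bx;\bmu_k,\bSigma_k)\big),\qquad
\psi(\bx;\btheta)=\sum_{k=1}^Ke^{l_k(\bx)},\qquad \tau_k=e^{l_k}/\psi .
\]
A point $\bx$ is assigned to the cluster $\cl(\bx,\btheta)$ with the largest posterior probability $\tau_k$. Let $\tilde\Theta_K$ be the set of parameters for which the ratio of any two eigenvalues of $\bSigma_1,\dots,\bSigma_K$ is at most $\gamma$. For an i.i.d.\ sample $X_1,\dots,X_n$ from $P$ define
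\[
\ell_n(\btheta)=\frac1n\sum_{i=1}^n\log\psi(X_i;\btheta),\qquad
L(\btheta,P)=\int\log\psi(\bx;\btheta)\,dP(\bx),\qquad
L_K(P)=\sup_{\tilde\Theta_K}L(\cdot,P).
\]
The MLE $\btheta_n$ is any measurable maximizer of $\ell_n$ over $\tilde\Theta_K$. The set of all maximizers of $L(\cdot,P)$ over $\tilde\Theta_K$ is $\Theta^\star(P)$, and $d(\btheta,P)$ is the Euclidean distance from $\btheta$ to this set.

\begin{assumption}\label{asm:basic}
$\E_P\norm X^2<\infty$; $P$ is not concentrated on $K$ points; and $L_{K-1}(P)<L_K(P)$ if $K>1$.
\end{assumption}

The last condition implies that every maximizer has positive proportions. The following is the Gaussian case of \cite[Theorems 1--3]{ch25}; see also \cite{ggmm,ch17}.

\begin{proposition}[Consistency]\label{prop:cons}
Under Assumption~\ref{asm:basic}, $\Theta^\star(P)$ is nonempty and compact, $\btheta_n$ exists whenever the sample contains $K+1$ distinct points, and $d(\btheta_n,P)\to0$ in probability.
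\end{proposition}

\subsection{Tail classes}

A \emph{tail function} is a continuous, strictly increasing $V:[1,\infty)\to[1,\infty)$ with $V(s)\ge s$. Let $\mathcal P(V)$ consist of the distributions with $P(\norm X^2>s)\le e^{-V(s)}$ for all sufficiently large $s$, and put
\[
\mathcal I(V)=\int_1^\infty\frac{\log V(s)}{s^2}\,ds .
\]
Fubini's theorem gives $\int_{V(1)}^\infty dy/(yV^{-1}(y))=\mathcal I(V)-\log V(1)$. Substituting a power for $y$ shows that, for each $\kappa>0$,
\begin{equation}\label{eq:series}
\mathcal I(V)<\infty\quad\Longleftrightarrow\quad\sum_{k:\,k^\kappa\ge V(1)}\frac1{k\,V^{-1}(k^\kappa)}<\infty .
\end{equation}
Throughout, smooth means $C^\infty$, and $c,C$ are positive constants that may change between occurrences.

\section{Polynomial rates for very light tails}\label{sec:poly}

In this section $K$, $p$ and $\gamma\ge1$ are arbitrary. Let $\Theta^+$ be the set of parameters with positive proportions and positive definite covariance matrices, without the ERC. After eliminating $\pi_K$ it is an open convex subset of a Euclidean space. Write $G_n=\ell_n-L(\cdot,P)$.

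\begin{lemma}\label{lem:deriv}
For every compact $T\subset\Theta^+$ there is $C$ such that
\begin{equation}\label{eq:deriv}
|\partial_{\btheta}^{\bj}\log\psi(\bx;\btheta)|\le\bj!\,\big(C(1+\norm{\bx}^2)\big)^{|\bj|}
\end{equation}
for all $\btheta\in T$, $\bx\in\R^p$ and multi-indices $\bj\ne0$. If $P$ has moments of all orders, then $L(\cdot,P)$ is smooth on $\Theta^+$ and $\sup_T|\partial^{\bj}G_n|=O_P(n^{-1/2})$ for each $\bj$, including $\bj=0$.
\end{lemma}

\begin{proof}
Each $l_k$ is holomorphic in $\btheta$ on a complex neighborhood of $T$ that does not depend on $\bx$. A small complex increment $\bm\zeta$ changes $l_k$ by an amount $\delta_k$ with $|\delta_k|\le C(1+\norm\bx^2)\norm{\bm\zeta}$. Thus
\[
\psi(\bx;\btheta+\bm\zeta)/\psi(\bx;\btheta)=\sum_k\tau_ke^{\delta_k}
\]
is within $1/2$ of $1$ on a polydisc of radius $c/(1+\norm\bx^2)$. Its logarithm is holomorphic and bounded by $1$ there, and Cauchy's estimates give \eqref{eq:deriv}.

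Also $|\log\psi|\le C(1+\norm\bx^2)$ on $T$. If all moments are finite, we may therefore differentiate under the integral, and $n\E(\partial^{\bj}G_n(\btheta))^2$ is locally bounded for every $\bj$. Cover $T$ by finitely many balls with closures in $\Theta^+$ and apply the Sobolev embedding theorem on each.
\end{proof}

By \eqref{eq:deriv}, the moments of $P$ control the derivatives of $L$. To turn this into a growth condition we use the following known result.

\begin{proposition}[\cite{rsw,vdm}]\label{prop:loj}
Let $1=M_0\le M_1\le\cdots$ be log-convex, with $\sum_k1/(kM_k^{1/k})=\infty$. Let $F$ be smooth on an open subset of a Euclidean space and satisfy, on each compact subset, a bound $|\partial^{\bj}F|\le C^{|\bj|+1}\bj!\,M_{|\bj|}$ for all $\bj$. Let $T$ be a nonempty compact semialgebraic subset, and let $T^\star$ be the set of maximizers of $F$ on $T$. Then $T^\star$ has finitely many connected components, and there are $c,N>0$ with
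\[
\max_TF-F(\btheta)\ge c\,\dist(\btheta,T^\star)^N\qquad(\btheta\in T).
\]
\end{proposition}

Indeed, the hypothesis says that $(k!M_k)$ defines a quasianalytic Denjoy--Carleman class with strongly log-convex weights. By \cite{rsw}, the restrictions of its functions to compact boxes generate a polynomially bounded o-minimal structure. In such a structure, definable sets have finitely many components, and the \L ojasiewicz inequality holds for continuous definable functions on compact sets \cite[Section 4]{vdm}.

\begin{theorem}[Polynomial rate]\label{thm:poly}
Let $V$ be a tail function with $\mathcal I(V)=\infty$, and let $P\in\mathcal P(V)$ satisfy Assumption~\ref{asm:basic}. Then $\Theta^\star(P)$ has finitely many connected components, and $d(\btheta_n,P)=O_P(n^{-\kappa})$ for some $\kappa>0$ depending on $P$, $K$ and $\gamma$.
\end{theorem}

\begin{proof}
The sequence $M_k=\E_P(1+\norm X^2)^k$ is nondecreasing and log-convex. Let $k$ be large and $s=V^{-1}(k^2)$. For $y\ge s$ we have $V(y)\ge\max(k^2,y)\ge k\sqrt y$. Since $1+y\le3e^{\sqrt y/2}$,
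\[
M_k\le(1+s)^k+\int_s^\infty k(1+y)^{k-1}e^{-k\sqrt y}\,dy\le(1+s)^k+8\cdot3^k/k .
\]
Hence $M_k^{1/k}\le CV^{-1}(k^2)$, and $\sum_k1/(kM_k^{1/k})=\infty$ by \eqref{eq:series}. By Lemma~\ref{lem:deriv}, Proposition~\ref{prop:loj} applies to $F=L(\cdot,P)$.

Choose finitely many compact boxes in $\Theta^+$ whose interiors cover $\Theta^\star(P)$, and let $T$ be the intersection of their union with $\tilde\Theta_K$. This set is compact and semialgebraic, and $T^\star=\Theta^\star(P)$. By Proposition~\ref{prop:cons}, $\btheta_n\in T$ with probability tending to one. On that event,
\[
c\,d(\btheta_n,P)^N\le L_K(P)-L(\btheta_n,P)\le2\sup_T|G_n|=O_P(n^{-1/2}).\qedhere
\]
\end{proof}

\begin{remark}[Student-t components]\label{rmk:t}
For Student-t components with fixed degrees of freedom $\nu$, the increment $\bm\zeta$ changes $\nu+(\bx-\bmu_k)\T\bSigma_k^{-1}(\bx-\bmu_k)$ by a factor $1+O(\norm{\bm\zeta})$, uniformly in $\bx$. Thus \eqref{eq:deriv} holds without the factor $1+\norm\bx^2$. The proof then applies with $M_k=1$, and with $G_n$ replaced by $G_n-G_n(\btheta_0)$ for a fixed $\btheta_0$. Consequently, if $\E_P\log(1+\norm X)<\infty$, the maximizers form a nonempty compact subset of $\Theta^+$, and the MLE is consistent, then its rate is polynomial. No further tail condition is needed.
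\end{remark}

\section{The MLE functional for two separated clusters with noise}\label{sec:circle}

From now on $K=2$, $p\ge3$ and $\gamma>1$. We place two elongated clusters on a common axis and add a little distant noise, invariant under rotations about that axis. The fitted components tilt in opposite directions in order to cover the noise. Since the direction of the tilt is arbitrary, the maximizers form a circle.

Write $\bx=(\bx',z,\bx'')\in\R^2\times\R\times\R^{p-3}$ and $\bx'=r\bv_\omega$, where $\bv_\omega=(\cos\omega,\sin\omega)$. All terms involving $\bx''$ are absent if $p=3$. Let $\be$ be the third unit vector, and identify $\R^3$ with $\{\bx''=0\}$. A measure or function is called \emph{symmetric} if it is preserved by $J:z\mapsto-z$ and by $J'':\bx''\mapsto-\bx''$. It is called \emph{invariant} if it is also preserved by all rotations of $\bx'$.

\begin{assumption}\label{asm:Q}
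$Q$ is an invariant distribution with a smooth density, moments of all orders, and covariance matrix $\bS=\sigma\bI+(1-\sigma)\be\be\T$, where $0<\sigma<1/\gamma$.
\end{assumption}

For example, $Q$ can be Gaussian, or it can have bounded support. The two clusters are
\[
Q_D=\tfrac12Q(\cdot-D\be)+\tfrac12Q(\cdot+D\be).
\]
Fix an invariant distribution $N$ on $\R^3$ with a smooth density supported in
\[
\mathcal Y=\{\by=(\by',y_3):\norm{\by'}\le1,\ 1\le|y_3|\le2\},
\]
and a smooth even probability density $\chi$ supported in the unit ball of $\R^{p-3}$. Let $N_D$ be the law of $(D^2Y,X'')$ for independent $Y\sim N$ and $X''\sim\chi$. Finally, let $w$ be a smooth invariant probability density on $\R^p$ with moments of all orders. Let $\mathcal U$ be the set of smooth symmetric functions $u$ with $|u|\le w/2$ that are orthogonal to all polynomials of degree at most two. For $u\in\mathcal U$ define
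\begin{equation}\label{eq:Pu}
P_u=(1-\eps D^{-4}-D^{-5})\,Q_D+\eps D^{-4}N_D+D^{-5}(w+u)\,d\bx ,
\end{equation}
and
\[
\Psi_u(a,b,\varphi)=\int\log\cosh\big(z(ar\cos(\omega-\varphi)+b)\big)\,u(\bx)\,d\bx .
\]

\begin{proposition}[A circle of maximizers]\label{prop:circle}
Under Assumption~\ref{asm:Q} there is $\eps\in(0,1/2]$ such that the following holds for all sufficiently large $D$. Every $P_u$, $u\in\mathcal U$, satisfies Assumption~\ref{asm:basic}. There are $a_0,b_0>0$ and $\btheta(0)\in\tilde\Theta_2\cap\Theta^+$ such that, with $\btheta(\varphi)$ denoting the rotation of $\btheta(0)$ by the angle $\varphi$:
\begin{enumerate}[label=(\alph*)]
\item At $\btheta(\varphi)$, we have $(l_1-l_2)/2=z(a_0r\cos(\omega-\varphi)+b_0)$.
\item $L(\btheta(\varphi),P_u)=L_2(P_0)+D^{-5}\Psi_u(a_0,b_0,\varphi)$ for all $u\in\mathcal U$.
\item Suppose that $u\in\mathcal U$ satisfies
\begin{equation}\label{eq:stationary}
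\partial_a\Psi_u(a_0,b_0,\varphi)=\partial_b\Psi_u(a_0,b_0,\varphi)=0\quad\text{for all }\varphi .
\end{equation}
Then, up to labels, $\Theta^\star(P_u)$ consists exactly of the $\btheta(\varphi)$ for which $\varphi$ maximizes $\Psi_u(a_0,b_0,\cdot)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use the coordinates $\bvt=(\pi_1,\bmm_1,\bmm_2,\bLambda_1,\bLambda_2)$, where $\bmm_1=\bmu_1-D\be$, $\bmm_2=\bmu_2+D\be$ and $\bLambda_k=\bSigma_k^{-1}$. With $\lambda$ the smallest eigenvalue occurring in $\bLambda_1,\bLambda_2$, the ERC reads $\lambda\bI\preceq\bLambda_k\preceq\gamma\lambda\bI$. All maximizations below are subject to it. Define
\begin{align*}
F_0(\bvt)&=\frac14\sum_{k=1}^2\big(2\log\pi_k+\log\det\bLambda_k-\tr(\bLambda_k\bS)-\bmm_k\T\bLambda_k\bmm_k\big)-\frac p2\log(2\pi),\\
F_\eps(\bvt)&=F_0(\bvt)-\frac\eps2\int\min_k\by\T\bLambda_k\by\,dN(\by),\qquad
E_D(\bvt)=D^{-4}\int\log\psi\,dN_D .
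\end{align*}

We first record some estimates, valid on compact sets of $\bvt$ with $0<\pi_1<1$ and $\bLambda_k\succ0$. The function $\log\psi$ and its first two derivatives in $\bvt$ are $O((D+\norm\bx)^4)$, so the last term of \eqref{eq:Pu} contributes $O(1/D)$ in $C^2$. At $\bx=D\be+\bx_0$, the function $\log\psi-l_1=\log(1+e^{l_2-l_1})$ and its first two derivatives are $O(D^4e^{-cD^2})$ if $\norm{\bx_0}\le cD$, and $O(\norm{\bx_0}^4)$ otherwise. Their $Q$-integrals tend to zero, and the same holds for the other cluster. Hence, as $D\to\infty$,
\begin{equation}\label{eq:C2}
L(\cdot,P_u)=F_0+\eps E_D+o(1)\quad\text{in }C^2,\text{ uniformly in }u\in\mathcal U .
\end{equation}
For $\by\in\mathcal Y$ and $\norm{\bx''}\le1$,
\begin{equation}\label{eq:scaled}
\tilde l_k:=D^{-4}l_k(D^2\by,\bx'')=-\tfrac12\by\T\bLambda_k\by+O(1/D),
\end{equation}
and the first two derivatives of the remainder in $(\bvt,\by)$ are also $O(1/D)$. It follows that $L(\cdot,P_u)\to F_\eps$ locally uniformly, and that $\nabla E_D=\int\sum_k\tau_k\nabla\tilde l_k\,dN_D$ is locally bounded, uniformly in $D$.

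The proof now has five steps.
\begin{description}
\item[S1] $F_0$ has a unique maximizer $\bvt^\circ$. The set $\mathcal Z_\eps$ of maximizers of $F_\eps$ is nonempty and compact, and shrinks to $\bvt^\circ$ as $\eps\to0$. For fixed $\eps$ and any neighborhood of $\mathcal Z_\eps$, if $D$ is large, then for all $u\in\mathcal U$ the maximizers of $L(\cdot,P_u)$ exist and lie in that neighborhood up to labels.
\item[S2] For small $\eps$ and large $D$, all maximizers in S1 satisfy
\begin{equation}\label{eq:active}
\bLambda_k=\lambda\big(\gamma\bI-(\gamma-1)\bn_k\bn_k\T\big),\qquad k=1,2,
\end{equation}
with unit vectors $\bn_k$ close to $\be$.
\item[S3] For small $\eps>0$, on $\mathcal Z_\eps$ the vectors $\bn_1,\bn_2$ are distinct and belong to $\R^3$.
\item[S4] Near $\mathcal Z_\eps$, and for a fixed direction of the tilt, $L(\cdot,P_u)$ is strictly concave in the remaining coordinates of \eqref{eq:active}.
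\item[S5] Statements (a)--(c) follow by symmetry.
\end{description}

\noindent\emph{Proof of S1.} Put $\lambda^\circ=p/(1+(p-1)\gamma\sigma)$ and $\bLambda^\circ=\lambda^\circ(\gamma\bI-(\gamma-1)\be\be\T)$. Since $\gamma\sigma<1/\lambda^\circ<1$,
\begin{equation}\label{eq:multiplier}
(\bLambda^\circ)^{-1}-\bS=g(\bI-\be\be\T)-(p-1)\gamma g\,\be\be\T,\qquad g=\frac1{\gamma\lambda^\circ}-\sigma>0 .
\end{equation}
This matrix is the gradient at $\bLambda^\circ$ of the strictly concave function $\log\det\bLambda-\tr(\bLambda\bS)$. Its trace inner product with any $\bLambda$ satisfying $\lambda\bI\preceq\bLambda\preceq\gamma\lambda\bI$ is at most zero, with equality at $\bLambda^\circ$. So $\bvt^\circ=(1/2,0,0,\bLambda^\circ,\bLambda^\circ)$ is the unique maximizer of $F_0$. The claims on $\mathcal Z_\eps$ follow because $F_0$ has compact superlevel sets, $F_\eps\le F_0$, and $F_\eps(\bvt^\circ)\to F_0(\bvt^\circ)$.

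Fix $\eps$ and $\bvt_\eps\in\mathcal Z_\eps$. Consider any sequence of triples $(D,u,\bvt)$ with $D\to\infty$, with $\bvt$ satisfying the ERC, and with $L(\bvt,P_u)\ge L(\bvt_\eps,P_u)$. The right-hand side tends to $\max F_\eps$. Once $Q_D$ has weight at least $1/2$ in \eqref{eq:Pu},
\begin{equation}\label{eq:coercive}
L(\bvt,P_u)\le\frac p2\log(\gamma\lambda)-\frac\lambda4\int\min_k\norm{\bx-\bmu_k}^2\,dQ_D(\bx).
\end{equation}
The integral has a positive lower bound that depends only on $Q$, because $Q$ has a density. Thus $\lambda$ stays in a compact subset of $(0,\infty)$, and the integral stays bounded. Each of $\pm D\be$ is therefore within a bounded distance of a mean, and these must be different means. After relabeling and passing to a subsequence, $\bvt$ has a limit $\bar\bvt$, with proportions in $[0,1]$.

Along this sequence $\log\psi$ is uniformly bounded above. Apply Fatou's lemma to the two clusters, and use $\psi\le\max_kf(\cdot;\bmu_k,\bSigma_k)$ for $N_D$. This gives $\limsup L(\bvt,P_u)\le F_\eps(\bar\bvt)$, where $F_\eps=-\infty$ if a proportion vanishes. Hence $\bar\bvt\in\mathcal Z_\eps$. So for large $D$ every parameter that is at least as good as $\bvt_\eps$ lies, up to labels, in any prescribed compact neighborhood of $\mathcal Z_\eps$. This also proves that the maximum is attained.

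If $\bmu_1=\bmu_2$, the integral in \eqref{eq:coercive} is at least $D^2$. Therefore $L_1(P_u)\to-\infty$ uniformly in $u$, and Assumption~\ref{asm:basic} holds for large $D$.

\medskip\noindent\emph{Proof of S2.} In a small ball about $\bvt^\circ$, the smallest eigenvalue of $\bLambda_k$ is simple, with a unit eigenvector $\bn_k$ close to $\be$. By \eqref{eq:multiplier} and continuity, $F_0$ increases at a rate of at least $c$ when this eigenvalue is decreased, or when any other eigenvalue is increased, the eigenvectors being held fixed. On the same ball, $F_\eps-F_0$ and $L(\cdot,P_u)-F_0$ have Lipschitz constants at most $C\eps+o(1)$. For small $\eps$ and large $D$ these changes therefore also increase $F_\eps$ and $L(\cdot,P_u)$. Unless \eqref{eq:active} holds, one of them is permitted by the ERC.

\medskip\noindent\emph{Proof of S3.} Parametrize \eqref{eq:active} by
\[
\bn_k=\frac{\be+\bt_k}{\norm{\be+\bt_k}},\qquad\bt_k=(\bt_k',0,\bt_k''),\qquad
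\bt_1'=\bar\bt+\beta\bv_\varphi,\quad\bt_2'=\bar\bt-\beta\bv_\varphi,\quad\beta\ge0 .
\]
Write $\bt''=(\bt_1'',\bt_2'')$, and collect all coordinates except $\varphi$ in
\[
\bxi=(\beta,\bar\bt,\bt'',\lambda-\lambda^\circ,\pi_1-1/2,\bmm_1,\bmm_2).
\]
Up to a constant,
\begin{equation}\label{eq:F0}
F_0=\frac{\log(\pi_1\pi_2)}2+\frac p2\Big(\log\lambda-\frac\lambda{\lambda^\circ}\Big)
-\frac14\sum_k\Big(\frac{\lambda(\gamma-1)(1-\sigma)\norm{\bt_k}^2}{1+\norm{\bt_k}^2}+\bmm_k\T\bLambda_k\bmm_k\Big).
\end{equation}
Since $\sum_k\norm{\bt_k}^2=2\beta^2+2\norm{\bar\bt}^2+\norm{\bt''}^2$, the Hessian of $F_0$ in $\bxi$ is negative definite at $\bxi=0$. If $\bt''=0$, then $\bLambda_1=\bLambda_2$ at $\beta=0$. So for $\bt''=0$ and $\by\in\R^3$,
\[
\tfrac14\by\T(\bLambda_2-\bLambda_1)\by=\beta A(\by,\varphi,\bxi),\qquad
A(\by,\varphi,0)=\lambda^\circ(\gamma-1)\,y_3\,\bv_\varphi\T\by',
\]
with a smooth function $A$, which we regard as independent of $\bt''$. Choose $\delta_0>0$, independently of $\eps$ and $D$, so that for all $\varphi$, $\norm\bxi\le\delta_0$ and $\by\in\mathcal Y$,
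\begin{equation}\label{eq:delta}
\nabla_{\bxi}^2F_0\preceq-c\bI,\qquad|\bv_\varphi\T\nabla_{\by'}A|\ge c .
\end{equation}
We may decrease $\delta_0$ in S4, again independently of $\eps$ and $D$. For small $\eps$ we have $\norm\bxi<\delta_0$ on $\mathcal Z_\eps$.

On $\mathcal Z_\eps$ clearly $\bmm_k=0$. Replacing a nonzero $\bt_k''$ by zero then increases \eqref{eq:F0} and does not increase $\by\T\bLambda_k\by$ for $\by\in\R^3$. Hence $\bt''=0$ on $\mathcal Z_\eps$. For $\bt''=0$,
\[
F_\eps=\Big[F_0-\frac\eps4\int\by\T(\bLambda_1+\bLambda_2)\by\,dN\Big]+\eps\beta\int|A|\,dN .
\]
At $\beta=0$, the $\beta$-derivative of the bracket changes sign when $\varphi$ is replaced by $\varphi+\pi$, while the last term has a positive right derivative for every $\varphi$. So no maximizer has $\beta=0$. By compactness there is $\beta_0>0$, depending on $\eps$, such that $\beta\ge2\beta_0$ on $\mathcal Z_\eps$.

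\medskip\noindent\emph{Proof of S4.} Consider the compact convex set
\[
B=\{\bxi:\norm\bxi\le\delta_0,\ \beta\ge\beta_0,\ \norm{\bt''}\le\beta_0\}.
\]
By S1--S3, for large $D$ every maximizer of $L(\cdot,P_u)$ has, up to labels, coordinates $(\varphi,\bxi)$ with $\bxi$ in the interior of $B$. We show strict concavity on $B$ for each $\varphi$. Let $\partial$ be the derivative along a unit vector in $\bxi$, and put $\tilde q=(\tilde l_1-\tilde l_2)/2$. Then
\begin{equation}\label{eq:hessian}
\partial^2E_D=\int\Big(\sum_k\tau_k\,\partial^2\tilde l_k+D^4\sech^2(D^4\tilde q)\,(\partial\tilde q)^2\Big)\,dN_D .
\end{equation}
In the rest of this step, constants do not depend on $\eps$, $\beta_0$ or $D$. The first term of the integrand is bounded by \eqref{eq:scaled}. For $\by\in\R^3$, the form $\by\T\bLambda_k\by$ depends on $\bt_k''$ only through $\norm{\bt_k''}^2$, and $\norm{\bt''}\le\beta$ on $B$. Thus, if $D\ge\beta_0^{-2}$,
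\[
\tilde q=\beta A+O(\beta^2),\qquad\nabla_{\by}\tilde q=\beta\nabla_{\by}A+O(\beta^2),\qquad\partial\tilde q=O(|A|+\beta).
\]
The first and third relations give $(\partial\tilde q)^2\le C(\beta^2+\tilde q^2/\beta^2)$. The second and \eqref{eq:delta} show, for small $\delta_0$, that $\tilde q$ is monotone with slope of modulus at least $c\beta$ on every chord of $\mathcal Y$ parallel to $\bv_\varphi$. Since $N$ has a bounded density, integration along these chords gives
\[
\int D^4\sech^2(D^4\tilde q)\,dN_D\le C/\beta .
\]
Also $D^4\sech^2(D^4\tilde q)\,\tilde q^2\le D^{-4}$. The second term in \eqref{eq:hessian} therefore contributes at most $C(\beta+D^{-4}\beta^{-2})\le C$. By \eqref{eq:C2} and \eqref{eq:delta},
\[
\partial^2L(\cdot,P_u)\le-c+C\eps+o(1)\quad\text{on }B,
\]
uniformly in $\varphi$ and $u$. This is negative if the constants are chosen in the order $\delta_0,\eps,\beta_0,D$.

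\medskip\noindent\emph{Proof of S5.} For each $u$ and $\varphi$ there is a unique maximizer in $B$. Reflection by $J$, followed by an exchange of labels, acts as
\[
(\bt_1,\bt_2,\pi_1,\bmm_1,\bmm_2)\longmapsto(-\bt_2,-\bt_1,1-\pi_1,J\bmm_2,J\bmm_1).
\]
This map preserves $\varphi$, $B$ and $L(\cdot,P_u)$, and so does reflection by $J''$. By uniqueness, the maximizer lies in their common fixed set
\[
B^s=\{\bxi\in B:\bar\bt=0,\ \bt''=0,\ \pi_1=1/2,\ \bmm_2=J\bmm_1,\ \bmm_1''=0\}.
\]
On $B^s$ we have $l_2(\bx)=l_1(J\bx)$, so $q=(l_1-l_2)/2$ is the part of $l_1$ that is odd in $z$:
\[
q=z(ar\cos(\omega-\varphi)+b),\qquad a=\frac{\lambda(\gamma-1)\beta}{1+\beta^2}>0,\qquad
b=\be\T\bLambda_1\bmu_1\ge\lambda D-C>0 .
\]
Now $\log\psi=(l_1+l_2)/2+\log2+\log\cosh q$, and $u$ is orthogonal to quadratic polynomials. Hence
\begin{equation}\label{eq:split}
L(\cdot,P_u)=L(\cdot,P_0)+D^{-5}\Psi_u(a,b,\varphi)\quad\text{on }B^s .
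\end{equation}

Let $\btheta(\varphi)$ be the maximizer in $B$ for $u=0$ and the angle $\varphi$. Since $P_0$ is invariant, these parameters are rotations of one another. They share the same values $(a_0,b_0)$ of $(a,b)$ and the same likelihood. One of them is a global maximizer with $\bxi$ interior to $B$, so all of them are. This proves (a) and (b).

Under \eqref{eq:stationary}, equation \eqref{eq:split} shows that $\btheta(\varphi)$ is also a critical point of $L(\cdot,P_u)$ restricted to $B^s$. By concavity it is the maximizer on $B^s$, and therefore on $B$. Maximizing over $\varphi$ gives (c).
\end{proof}

\section{Arbitrarily slow convergence}\label{sec:slow}

We now choose $u$ so that the likelihood along the circle is a prescribed function, while \eqref{eq:stationary} holds. This is done one Fourier coefficient at a time. At distance about $\sqrt s$ from the origin, frequency $m$ can be produced with a mass of roughly $e^{Cm/s}$ per unit of amplitude. Balancing this cost against the tail bound leads to the condition $\mathcal I(V)<\infty$.

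\subsection{Prescribing the likelihood along the circle}

For $m\ge1$ let
\[
\Gamma_m(s,y)=\frac1{2\pi}\int_0^{2\pi}\log\cosh(s\cos\omega+y)\cos(m\omega)\,d\omega .
\]
Fix $a_0,b_0>0$. A smooth real function $\rho$ with compact support in $(0,\infty)^2$ is called \emph{$m$-admissible} if
\[
(a,b)\longmapsto\iint\Gamma_m(arz,bz)\,\rho(r,z)\,dr\,dz
\]
has value $1$ and gradient zero at $(a_0,b_0)$, and if in addition $\iint r^m\rho\,dr\,dz=0$ when $m\le2$.

\begin{lemma}\label{lem:dual}
\begin{enumerate}[label=(\alph*)]
\item For each $m\ge1$, every nonempty open subset of $(0,\infty)^2$ supports an $m$-admissible function.
\item Let $\eta_m\to0$ and $m\eta_m\to\infty$. For large $m$ there is an $m$-admissible $\rho_m$ with $|\rho_m|\le Cm^5e^{4m\eta_m}$, on whose support $\eta_mr^2$ and $\eta_mz^2$ lie in $[1/C_0,C_0]$. The constant $C_0$ depends only on $a_0$ and $b_0$.
\end{enumerate}
\end{lemma}

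\begin{proof}
(a) Put $(s,y)=(a_0rz,b_0z)$. By linear algebra, it suffices to exclude an identity
\[
\Gamma_m=c_1\,s\,\partial_s\Gamma_m+c_2\,y\,\partial_y\Gamma_m+c_3r^m
\]
on the given open set, with real constants $c_i$. By analyticity it would hold for all $r,z>0$. Letting $z\to0$ gives $c_3=0$. Write $\phi=\log\cosh$. For $j=m$ and $j=m+2$, the coefficient of $s^j$ in the Taylor series of $\Gamma_m$ is a positive multiple of $\phi^{(j)}(y)$. Hence
\[
(1-jc_1)\phi^{(j)}(y)=c_2\,y\,\phi^{(j+1)}(y),\qquad j=m,m+2 .
\]
Since $\phi^{(j)}$ has a pole of order exactly $j$ at $i\pi/2$, this forces $c_2=0$. Then $mc_1=1=(m+2)c_1$, which is impossible.

(b) Put $v=b/(ar)$ and $\eta=\pi/(2arz)$. Then $b\partial_b=v\partial_v$ and $a\partial_a=-v\partial_v-\eta\partial_\eta$. For $\im\zeta>0$ define $Z_m(\zeta)=(-ie^{i\arcsin\zeta})^m$, with the principal branch. We have $|Z_1|<1$ and $\zeta=(Z_1+Z_1^{-1})/2$, so
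\[
|\cos\omega-\zeta|=\frac{|1-Z_1e^{i\omega}|\,|1-Z_1e^{-i\omega}|}{2|Z_1|},\qquad
\frac1{2\pi}\int_0^{2\pi}\log|\cos\omega-\zeta|\cos(m\omega)\,d\omega=-\frac{\re Z_m(\zeta)}m .
\]
The product formula $\cosh x=\prod_{j=1,3,5,\dots}(1+4x^2/(j\pi)^2)$ therefore gives
\begin{equation}\label{eq:poles}
\Gamma_m(arz,bz)=-\frac2m\,g_m(v,\eta),\qquad g_m(v,\eta)=\sum_{j=1,3,5,\dots}\re Z_m(-v+ij\eta).
\end{equation}

We show that the term $j=1$ dominates. Note that $Z_m'=imZ_m/\sqrt{1-\zeta^2}$. If $\zeta=-v+iy$ with $|v|\le1/2$ and $y\ge0$, then $|\arg(1-\zeta^2)|\le\pi/6$ and $3/4\le|1-\zeta^2|\le2(1+y)^2$. Hence
\begin{equation}\label{eq:root}
\frac1{2(1+y)}\le\re(1-\zeta^2)^{-1/2}\le|1-\zeta^2|^{-1/2}\le2 .
\end{equation}
Write $Z=Z_m(-v+i\eta)$. Integrate $\partial_y\log|Z_m|=-m\re(1-\zeta^2)^{-1/2}$, noting that $|Z_m|=1$ at $y=0$. For $\eta\le1$ and $m\ge6$ this yields
\[
|Z|\ge e^{-2m\eta},\qquad
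\frac{|Z_m(-v+ij\eta)|}{|Z|}\le\Big(\frac{1+\eta}{1+j\eta}\Big)^{m/2}\le\Big(1+\frac{(j-1)m\eta}{12}\Big)^{-3}.
\]
Thus $\sum_{j\ge3}j|Z_m(-v+ij\eta)|\le C(m\eta)^{-3}|Z|$, and \eqref{eq:poles} can be differentiated termwise. Uniformly on the region where $v/\sqrt{\eta_m}$ and $\eta/\eta_m$ lie in $[1/2,3]$, we obtain
\begin{equation}\label{eq:vector}
\Big(g_m,\ \frac{v\,\partial_vg_m}{m\sqrt{\eta_m}},\ \frac{\eta\,\partial_\eta g_m}{m\eta_m}\Big)
=\Big(\re Z,\ \frac v{\sqrt{\eta_m}}\im Z,\ -\frac\eta{\eta_m}\re Z\Big)+o(|Z|).
\end{equation}

By \eqref{eq:root}, $\partial_v\arg Z\le-m/4$. Since $m\sqrt{\eta_m}\to\infty$, every value of $\arg Z$ modulo $2\pi$ occurs for some $v\in[\sqrt{\eta_m},2\sqrt{\eta_m}]$. Choose three points with $v$ in this interval at which $(\eta,\arg Z)$ equals $(\eta_m,0)$, $(2\eta_m,0)$ and $(\eta_m,\pi/2)$. After division by $|Z|$, the vectors \eqref{eq:vector} at these points are, up to $o(1)$,
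\[
(1,0,-1),\qquad(1,0,-2),\qquad(0,\kappa_m,0),\quad\text{with }1\le\kappa_m\le2 .
\]
They form a matrix with bounded inverse.

At $(a,b)=(a_0,b_0)$ we have $r=b_0/(a_0v)$ and $z=\pi v/(2b_0\eta)$. Both are of order $\eta_m^{-1/2}$ throughout the region. Around each of the three points in the $(r,z)$-plane take a smooth probability density, bounded by $Cm^4$ and supported in a disc of radius $m^{-2}$. On such a disc $v$ and $\eta$ vary by $o(m^{-2})$, and $Z$ varies by a factor $1+o(1)$. So the matrix of averaged vectors still has a bounded inverse. A linear combination of the three densities, with coefficients $O(e^{4m\eta_m})$, therefore integrates the left-hand side of \eqref{eq:vector} to exactly $(1,0,0)$. Multiplying it by $-m/2$ gives $\rho_m$.
\end{proof}

Given $m$-admissible functions $\rho_m$ and a real function $h(\varphi)=\sum_m\hat h_me^{im\varphi}$ on the circle $\mathbb T=\R/2\pi\mathbb Z$, define
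\begin{equation}\label{eq:uh}
u_h(\bx)=-\frac{\chi(\bx'')}{4\pi r}\sum_{m\ne0}\hat h_me^{im\omega}\rho_{|m|}(r,|z|).
\end{equation}
Suppose that the sum is locally finite, and that the moduli of its terms, including the prefactor, add up to at most $w/2$. Then $u_h$ is smooth and symmetric, and it can be integrated termwise. It is orthogonal to all quadratic polynomials. Indeed, integration over $\omega$ and symmetry leave only $re^{\pm i\omega}$ and $r^2e^{\pm2i\omega}$, which are covered by admissibility. So $u_h\in\mathcal U$. Moreover,
\[
\Psi_{u_h}(a,b,\varphi)=-\sum_{m\ne0}\hat h_me^{im\varphi}\iint\Gamma_{|m|}(arz,bz)\,\rho_{|m|}(r,z)\,dr\,dz,
\]
and dominated convergence permits termwise differentiation in $a$ and $b$. Hence \eqref{eq:stationary} holds, and Proposition~\ref{prop:circle} gives
\begin{equation}\label{eq:profile}
\begin{gathered}
L(\btheta(\varphi),P_{u_h})=\text{const}-D^{-5}h(\varphi),\\
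\Theta^\star(P_{u_h})=\{\btheta(\varphi):\varphi\text{ minimizes }h\}\quad\text{up to labels}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:space}
Let $V$ be a tail function with $\mathcal I(V)<\infty$. There is a positive choice of $w$, depending only on $V$ and $p$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For all $u\in\mathcal U$, the distribution with density $w+u$ belongs to $\mathcal P(V)$.
\item For any $a_0,b_0>0$ there are $m$-admissible functions $\rho_m$ and weights $W_m\ge1$ as follows. If $\norm h_W:=\sum_m|\hat h_m|W_{|m|}<\infty$, then \eqref{eq:uh} is locally finite and the moduli of its terms add up to at most $\norm h_W\,w/2$.
\item With these weights, every closed subset of $\mathbb T$ is the zero set of some $h\ge0$ with $\norm h_W\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By mollification, choose a smooth $\tilde V$ on $[0,\infty)$ with $V(s+1)\le\tilde V(s)\le V(s+2)$. Let $w(\bx)$ be proportional to $\exp(-2\tilde V(\norm\bx^2))$. For large $s$,
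\[
\int_{\norm\bx^2>s}(w+u)\,d\bx\le Ce^{-V(s)}\int_{\norm\bx^2>s}e^{-\norm\bx^2}\,d\bx\le e^{-V(s)} .
\]

(b) For large $m$ put $s_m=V^{-1}(\sqrt m)$. Then $s_m\uparrow\infty$, $s_m\le\sqrt m$, and $\sum_m1/(ms_m)<\infty$ by \eqref{eq:series}. Take $\rho_m$ from Lemma~\ref{lem:dual}(b) with $\eta_m=4C_0/s_m$, and from Lemma~\ref{lem:dual}(a) for the finitely many remaining $m$. The supports leave every compact set, so \eqref{eq:uh} is locally finite. The stated bound holds with $W_0=1$ and
\[
W_m=1+\sup_{\bx}\frac{\chi(\bx'')\,|\rho_m(r,|z|)|}{2\pi r\,w(\bx)} .
\]

(c) For large $m$, on the support of the numerator we have $r\ge1$ and $\norm\bx^2+2\le s_m/2+3\le s_m$. There $1/w\le Ce^{2\sqrt m}$. As $\sqrt m\le m/s_m$, there is $C_1$ such that, for large $m$,
\[
W_m\le Cm^5\exp(4m\eta_m+2\sqrt m)\le\exp(C_1m/s_m).
\]
We now use Ingham's construction \cite{ingham}. Put $e_m=(C_1+1)/s_m$, and take $j_0$ so large that $e_{j_0}\le1$. Let $U_j$, $j\ge j_0$, be independent and uniform on $[-3e_j/j,3e_j/j]$. Since $\sum_je_j/j<\infty$, their sum is supported in an interval whose length tends to zero as $j_0\to\infty$. For $m\ge j_0$ and $j_0\le j\le me_m$ we have $e_j\ge e_m$, so the characteristic function of $U_j$ at $m$ has modulus at most $j/(3me_j)\le1/3$. That of the sum therefore has modulus at most $\exp(j_0-me_m)$. For large $m$, the product of this bound with $W_m$ is at most $e^{j_0-\sqrt m}$, which is summable.

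So the sum, taken modulo $2\pi$, has a continuous density of finite norm $\norm\cdot_W$, supported in an arbitrarily short arc. The norm is translation invariant. Any open subset of $\mathbb T$ is thus a countable union of sets $\{h_i>0\}$, $i\ge1$, with $h_i\ge0$ and $\norm{h_i}_W\le1$. Take $h=\sum_i2^{-i}h_i$.
\end{proof}

\subsection{Lower bounds}

Let $\mathcal N(D,V)$ be the set of distributions
\[
P=(1-\delta)Q_D+\delta H,\qquad0<\delta\le D^{-4},
\]
that satisfy Assumption~\ref{asm:basic}, where $H\in\mathcal P(V)$ has a smooth positive density. If $Q$ has bounded support, then $\mathcal N(D,V)\subset\mathcal P(V)$. If $Q$ is Gaussian, these distributions are within $D^{-4}$ in total variation of a mixture of two Gaussians whose means are $2D$ apart. With $w$ from Lemma~\ref{lem:space} and large $D$, every $P_u$ belongs to $\mathcal N(D,V)$.

The curve of Proposition~\ref{prop:circle} is an embedded circle. Indeed, at $\btheta(\varphi)$ we have $\bSigma_1=(\gamma\lambda)^{-1}(\bI+(\gamma-1)\bn_1\bn_1\T)$, whose $(\bx',z)$-block is a fixed nonzero multiple of $\bv_\varphi$. In particular,
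\begin{equation}\label{eq:embedded}
\norm{\btheta(\varphi)-\btheta(\varphi')}\ge c\,|\varphi-\varphi'|\qquad\text{for }|\varphi-\varphi'|\le\pi .
\end{equation}
The circle is disjoint from its relabeled copy, because $\bmu_1$ stays near $D\be$ and $\bmu_2$ near $-D\be$.

\begin{theorem}[Arbitrary sets of maximizers]\label{thm:sets}
Let $K=2$, $p\ge3$, $\gamma>1$, let Assumption~\ref{asm:Q} hold, and let $V$ be a tail function with $\mathcal I(V)<\infty$. For all sufficiently large $D$ there is an embedded circle $\{\btheta(\varphi):\varphi\in\mathbb T\}$ such that, for every nonempty closed $\mathcal F\subset\mathbb T$, some $P\in\mathcal N(D,V)$ has
\[
\Theta^\star(P)=\{\btheta(\varphi):\varphi\in\mathcal F\}\quad\text{up to labels}.
\]
In particular, $\Theta^\star(P)$ can be a Cantor set.
\end{theorem}

\begin{proof}
Choose $w$ as in Lemma~\ref{lem:space} and then apply Proposition~\ref{prop:circle}. Take $h\ge0$ with zero set $\mathcal F$ from Lemma~\ref{lem:space}(c), and use \eqref{eq:profile}.
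\end{proof}

The next lemma shows that sampling noise drives the MLE away from a maximizer at which the likelihood is flat along the circle.

\begin{lemma}\label{lem:escape}
In the setting of Proposition~\ref{prop:circle}, let $P=P_u$ have the unique maximizer $\btheta(\alpha)$, up to labels. Suppose that $0<t_n\to0$ and that, for both signs,
\[
L(\btheta(\alpha),P)-L(\btheta(\alpha\pm t_n),P)=o(t_n/\sqrt n).
\]
Then $\Pr[d(\btheta_n,P)>\Delta_n]\to1$ for every positive sequence $\Delta_n=o(t_n)$.
\end{lemma}

\begin{proof}
The score $\partial_\varphi\log\psi(\bx;\btheta(\varphi))$ at $\varphi=\alpha$ equals $-\partial_\omega\log\psi(\bx;\btheta(\alpha))$. It is analytic in $\bx$ and has average zero on each rotation orbit. If it were $P$-almost surely constant, it would therefore vanish identically, and $\psi(\cdot;\btheta(\alpha))$ would be rotation invariant. This contradicts \eqref{eq:embedded} and the identifiability of Gaussian mixtures. Hence $S_n=\sqrt n\,\partial_\varphi G_n(\btheta(\varphi))|_{\varphi=\alpha}$ has a nondegenerate normal limit.

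By Lemma~\ref{lem:deriv} and Taylor's formula,
\[
\max_\pm\ell_n(\btheta(\alpha\pm t_n))-\ell_n(\btheta(\alpha))\ge\frac{t_n}{\sqrt n}\big(|S_n|-o_P(1)\big).
\]
On the other hand, uniformly over $\btheta\in\tilde\Theta_2$ within distance $\Delta_n$ of $\btheta(\alpha)$,
\[
\ell_n(\btheta)-\ell_n(\btheta(\alpha))\le G_n(\btheta)-G_n(\btheta(\alpha))=O_P(\Delta_n/\sqrt n)=o_P(t_n/\sqrt n).
\]
So with probability tending to one, neither such a $\btheta$ nor its relabeling maximizes $\ell_n$.
\end{proof}

To state a bound for clustering, suppose that $P$ has a unique maximizer $\btheta^\star$ up to labels. For a partition $\hat c:\R^p\to\{1,2\}$, let $\err(\hat c,P)$ be the $P$-probability that $\hat c(X)\ne\cl(X,\btheta^\star)$, minimized over the two labelings. Data-dependent partitions are assumed to be jointly measurable in the sample and in $\bx$.

\begin{theorem}[No rate of convergence]\label{thm:slow}
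Let $K=2$, $p\ge3$, $\gamma>1$, let Assumption~\ref{asm:Q} hold, and let $V$ be a tail function with $\mathcal I(V)<\infty$. For all sufficiently large $D$ and every positive sequence $\Delta_n\to0$ there are distributions $P^\alpha\in\mathcal N(D,V)$, $\alpha\in[0,1)$, each having a unique maximizer up to labels, with the following properties. Here $\Pr_\alpha$ refers to sampling from $P^\alpha$.
\begin{enumerate}[label=(\alph*)]
\item For every $\alpha$, the MLE is consistent, but $\lim_n\Pr_\alpha[d(\btheta_n,P^\alpha)>\Delta_n]=1$.
\item For every sequence of estimators $T_n$, and for almost every $\alpha$,
\[
\limsup_n{\textstyle\Pr_\alpha}[d(T_n,P^\alpha)>\Delta_n]=1 .
\]
\item For every sequence of data-dependent partitions $\hat c_n$, and for almost every $\alpha$,
\[
\limsup_n{\textstyle\Pr_\alpha}[\err(\hat c_n,P^\alpha)>\Delta_n]=1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
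Choose $w$ and the circle as in Theorem~\ref{thm:sets}. Increasing $\Delta_n$, and changing finitely many terms, we may assume $1/n\le\Delta_n\le1$. Let $t_n=2^{-j_n}$, with $j_n\ge0$ an integer, satisfy $\sqrt{\Delta_n}\le t_n<2\sqrt{\Delta_n}$. Then $j_n\to\infty$ and $\Delta_n=o(t_n)$. For $j\ge1$ put
\[
\upsilon_j=2^{-j}\min\big(\{1\}\cup\{n^{-2}:j_n<j\}\big)>0 .
\]
Thus $\sum_j\upsilon_j\le1$ and $\sum_{j>j_n}\upsilon_j\le n^{-2}$.

For each half-open dyadic interval $I\subset[0,1)$ of length $2^{-j}$, Lemma~\ref{lem:space}(c) gives $h_I\ge0$ with $\norm{h_I}_W\le1$ that vanishes exactly at the points at distance at most $2^{-j}$ from $I$. Let $I_j(\alpha)$ be the interval of length $2^{-j}$ containing $\alpha$, and define
\[
h_\alpha=\sum_{j\ge1}\upsilon_jh_{I_j(\alpha)},\qquad P^\alpha=P_{u_{h_\alpha}} .
\]
We have $\norm{h_\alpha}_W\le1$, and the only zero of $h_\alpha$ is $\alpha$. By \eqref{eq:profile}, $\btheta(\alpha)$ is the unique maximizer for $P^\alpha$, up to labels.

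(a) Consistency follows from Proposition~\ref{prop:cons}. The terms with $j\le j_n$ vanish at $\alpha\pm t_n$. So $h_\alpha(\alpha\pm t_n)\le n^{-2}=o(t_n/\sqrt n)$, and Lemma~\ref{lem:escape} applies.

(b) Divide $[0,1)$ into dyadic intervals $I$ of length $t_n$, and fix $\alpha_I\in I$. For $\alpha\in I$ we have $\norm{h_\alpha-h_{\alpha_I}}_W\le2n^{-2}$. By Lemma~\ref{lem:space}(b) and the linearity of \eqref{eq:uh}, $P^\alpha$ and $P^{\alpha_I}$ are within $n^{-2}$ in total variation. Their $n$-fold products are therefore within $1/n$. By \eqref{eq:embedded}, for any value of $T_n$ the set $\{\alpha:d(T_n,P^\alpha)\le\Delta_n\}$ has Lebesgue measure at most $C\Delta_n$. Replacing $\Pr_\alpha$ by $\Pr_{\alpha_I}$ and using Fubini's theorem, we obtain
\[
\int_0^1{\textstyle\Pr_\alpha}[d(T_n,P^\alpha)\le\Delta_n]\,d\alpha
\le\sum_I\Big(\frac{t_n}n+C\Delta_n\Big)=\frac1n+\frac{C\Delta_n}{t_n}\longrightarrow0 .
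\]
By Fatou's lemma, the lower limit of the integrand is zero for almost every $\alpha$.

(c) Consider a rotation orbit with $z\ne0$ and $r\ge2b_0/a_0$. By Proposition~\ref{prop:circle}(a), $\cl(\cdot,\btheta(\alpha))$ divides it into two arcs of angular length at least $2\pi/3$, which rotate with $\alpha$. For $\alpha,\alpha'\in[0,1)$, the two partitions therefore disagree on a fraction of at least $|\alpha-\alpha'|/\pi$ of the orbit, under either labeling. Every $P^\alpha$ is at least the fixed invariant measure $D^{-5}(w/2)\,d\bx$. The triangle inequality for this measure shows that, for any partition $\hat c$, the set $\{\alpha:\err(\hat c,P^\alpha)\le\Delta_n\}$ has diameter at most $C\Delta_n$. The argument for (b) now applies.
\end{proof}

Taking $Q$ with bounded support, Theorems~\ref{thm:sets} and~\ref{thm:slow} show that both conclusions of Theorem~\ref{thm:poly} fail in $\mathcal P(V)$ as soon as $\mathcal I(V)<\infty$. It remains to ask whether the exponent in Theorem~\ref{thm:poly} can be chosen independently of $P$.

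\begin{corollary}[No common exponent]\label{cor:bounded}
Let $K=2$, $p\ge3$ and $\gamma>1$. For every $\kappa>0$ there is a distribution $P$ with a smooth density and bounded support that satisfies Assumption~\ref{asm:basic}, has a unique maximizer up to labels, and for which $\Pr[d(\btheta_n,P)>n^{-\kappa}]\to1$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:circle} with $Q$ and $w$ of bounded support, where $w>0$ on the ball of radius $2$. Choose an integer $k$ with $(2k-1)\kappa>1$. By Lemma~\ref{lem:dual}(a) there are admissible $\rho_1,\dots,\rho_k$ supported in $\{r^2+z^2<1\}$. Let $h(\varphi)=c(1-\cos\varphi)^k$. Then \eqref{eq:uh} is a finite sum, and \eqref{eq:profile} holds if $c>0$ is small. With $t_n=n^{-\kappa/2}$ we have $h(\pm t_n)=O(t_n^{2k})=o(t_n/\sqrt n)$. Apply Lemma~\ref{lem:escape} with $\alpha=0$ and $\Delta_n=n^{-\kappa}$.
\end{proof}

\begin{remark}
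The distributions in Theorem~\ref{thm:slow} do not change with $n$. A lower bound over distributions that do change with $n$ would follow from a near tie between two distant maximizers. It would hold even for bounded support, and would not detect the threshold.
\end{remark}

\begin{remark}
The examples are compatible with the recovery of well separated clusters studied in \cite{ch25}. All fits $\btheta(\varphi)$ have one component on each cluster, and their partitions differ only on a set of small probability. It is the orientation of the fitted components, and with it the assignment of this remaining mass, that is learned arbitrarily slowly.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For Gaussian mixtures, the nonparametric consistency theorem cannot be supplemented by a rate under its own assumptions. This remains true if one also assumes a unique maximizer, a smooth density, sub-Gaussian tails and strongly separated clusters. The obstruction lies in the functional being estimated, so changing the estimator does not remove it. For $K=2$, $p\ge3$ and $\gamma>1$, the tail class $\mathcal P(V)$ excludes this behavior exactly when $\mathcal I(V)=\infty$. By Remark~\ref{rmk:t}, the behavior does not occur for a consistent MLE with Student-t components whose maximizers form a compact set with positive proportions.

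The lower bounds concern specially constructed distributions and do not suggest that slow convergence is typical. They use an active ERC, and they do not cover $p\le2$, $K\ge3$ or $\gamma=1$. Theorem~\ref{thm:poly} holds in all of these cases, but we have not determined whether its tail condition is sharp there, or when the ERC is inactive at the maximizers.

\begin{thebibliography}{99}\small
\bibitem{bm} Bierstone, E. and P. D. Milman (2004). Resolution of singularities in Denjoy--Carleman classes. \emph{Selecta Mathematica} 10, 1--28.
\bibitem{chen} Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Annals of Statistics} 23, 221--233.
\bibitem{ch17} Coretto, P. and C. Hennig (2017). Consistency, breakdown robustness, and algorithms for robust improper maximum likelihood clustering. \emph{Journal of Machine Learning Research} 18(142), 1--39.
\bibitem{ch25} Coretto, P. and C. Hennig (2025). Consistency for constrained maximum likelihood estimation and clustering based on mixtures of elliptically-symmetric distributions under general data generating processes. \emph{Journal of Multivariate Analysis} 209, 105446. arXiv:2311.06108.
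\bibitem{devroye} Devroye, L. (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 4, 154--157.
\bibitem{vdm} van den Dries, L. and C. Miller (1996). Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal} 84, 497--540.
\bibitem{dynkin} Dyn'kin, E. M. (1993). The pseudoanalytic extension. \emph{Journal d'Analyse Math\'ematique} 60, 45--70.
\bibitem{eh} Eltzner, B. and S. F. Huckemann (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. \emph{Annals of Statistics} 47, 3360--3381.
\bibitem{ggmm} Garc\'ia-Escudero, L. A., A. Gordaliza, C. Matr\'an, and A. Mayo-Iscar (2015). Avoiding spurious local maximizers in mixture modeling. \emph{Statistics and Computing} 25, 619--633.
\bibitem{ghn} Guha, A., N. Ho, and X. Nguyen (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. \emph{Bernoulli} 27, 2159--2188.
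\bibitem{hathaway} Hathaway, R. J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions. \emph{Annals of Statistics} 13, 795--800.
\bibitem{hk18} Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46, 2844--2870.
\bibitem{hn16} Ho, N. and X. Nguyen (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. \emph{Annals of Statistics} 44, 2726--2755.
\bibitem{hnr} Ho, N., X. Nguyen, and Y. Ritov (2020). Robust estimation of mixing measures in finite mixture models. \emph{Bernoulli} 26, 828--857.
\bibitem{ingham} Ingham, A. E. (1934). A note on Fourier transforms. \emph{Journal of the London Mathematical Society} 9, 29--32.
\bibitem{levinson} Levinson, N. (1940). \emph{Gap and Density Theorems}. American Mathematical Society.
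\bibitem{naka} Nakabayashi, Y. (2026). Gaussian fluctuations of the gradient of the Fr\'echet function and nonstandard asymptotics of sample Fr\'echet means. arXiv:2610.28301.
\bibitem{nlrh} Nguyen, H., D. Le, A. Rinaldo, and N. Ho (2026). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.
\bibitem{rsw} Rolin, J.-P., P. Speissegger, and A. J. Wilkie (2003). Quasianalytic Denjoy--Carleman classes and o-minimality. \emph{Journal of the American Mathematical Society} 16, 751--777.
\bibitem{schoetz} Sch\"otz, C. (2019). Arbitrary rates of convergence for projected and extrinsic means. arXiv:1910.11223.
\bibitem{sbb} Serov, V., A. Balanov, and T. Bendory (2026). The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448.
\bibitem{watanabe} Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
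\bibitem{wya} Watanabe, S., K. Yamazaki, and M. Aoyagi (2004). Kullback information of normal mixture is not an analytic function. IEICE Technical Report.
\bibitem{white} White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.
\end{thebibliography}

\end{document}
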